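# Inexact proximal point algorithms on Hadamard manifolds: a short proof of linear convergence under metric subregularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Li, López, and Yao proved that two inexact proximal point algorithms for a maximal monotone vector field with a singularity on a Hadamard manifold converge linearly. Their hypotheses are bounded parameters, relative errors tending to zero, and either global metric subregularity or local metric subregularity with summable errors. We give a short, self-contained proof. One inequality covers both algorithms, and no prior convergence theorem is needed. The proof improves the constant in their estimate and allows summability of the errors to be replaced by boundedness of the iterates. Their estimate needs a small correction when the initial point is already a solution. Under the same hypotheses we also obtain the sharp Q-linear rate of the iterates. The same inequality yields their finite termination theorems under a weak sharp minima-like condition.

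**Key words.** inexact proximal point algorithms, Hadamard manifolds, monotone vector fields, metric subregularity, convergence rate, finite termination

**AMS subject classifications.** Primary, 49J40; Secondary, 47H05, 90C48

## 1. Introduction

The proximal point algorithm for finding a zero of a maximal monotone operator on a Hilbert space goes back to Martinet [10] and Rockafellar [11]. Rockafellar introduced two ways of measuring the error in a step: the distance to the exact proximal point, and the residual of the subproblem. He proved linear convergence when the inverse operator is Lipschitz continuous at the origin. Luque [9] removed the requirement that the zero be unique, and the role of metric subregularity was brought out in [5, 12].

The algorithm was carried over to Hadamard manifolds in [3] for convex functions and in [6] for monotone vector fields. Let $M$ be such a manifold and $A$ a maximal monotone vector field on $M$ with $S:=A^{-1}(0)\neq\emptyset$. Given $x_0\in M$, parameters $\lambda_n>0$, and tolerances $\varepsilon_n\ge0$, Rockafellar's two criteria take the following form [16].

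**Algorithm IP₁.** Choose $x_{n+1}$ so that, for some $y_n\in M$,
$$
\lambda_n\exp_{y_n}^{-1}x_n\in A(y_n)\quad\text{and}\quad d(x_{n+1},y_n)\le\varepsilon_n .
$$

**Algorithm IP₂.** Choose $x_{n+1}$ so that
$$
d\big(0,\;A(x_{n+1})-\lambda_n\exp_{x_{n+1}}^{-1}x_n\big)\le\lambda_n\varepsilon_n .
$$

In a Hilbert space the second algorithm is a special case of the first. On a manifold this reduction requires the exact proximal point to exist, a question left open in [16, 17]; see [2] for recent progress in CAT(0) spaces.

Tang and Huang [15] obtained a linear rate on Hadamard manifolds under a growth condition. The main theorem of Wang, Li, López, and Yao [17, Theorem 3.4] covers both algorithms. It gives linear convergence when $\{\lambda_n\}$ is bounded, $\varepsilon_n/d(x_n,x_{n+1})\to0$, and $A$ is either globally metrically subregular, or metrically subregular with $\sum\varepsilon_n<\infty$. The proof takes a different basic inequality for each algorithm from [16] and derives a separate contraction estimate from each. In the local case it also invokes two convergence theorems from [16] before subregularity can be used. A recent argument of Louzeiro, Serra, and Vieira [8, Theorem 17] treats IP₂ for a convex function with a unique minimizer. Like the classical proofs, it first establishes convergence and then compares each step with the exact proximal point.

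Our purpose is to prove the theorem of [17] without these stages. Two observations make this possible.

1. Each step of either algorithm supplies a vector $w_n\in A(y_n)$ at a point $y_n$ near $x_{n+1}$. We apply the Pythagorean inequality in $T_{y_n}M$ to $w_n/\lambda_n$ and leave it *unsquared*. Both kinds of error then enter through the triangle inequality, and one estimate, (2.5), serves both algorithms.
2. The limit need not be known in advance. By compactness, the ratios $d(y_n,S)/\|w_n\|$ are bounded, and this already makes $d(x_n,S)$ contract. Convergence follows from the contraction, and the local modulus is read off at the end.

The whole proof consists of Lemmas 2.2 and 2.3 and the three steps of Theorem 3.2. It uses only textbook facts about Hadamard manifolds.

Several ingredients are borrowed. Combining a Pythagorean inequality with an error bound is the method of [9, 11]. Describing an inexact step by a point of the graph is familiar from Solodov and Svaiter [14]. Error bounds that hold beyond a neighborhood of the limit are used for the Euclidean algorithm in [7]. The contribution here is the way the two observations shorten the proof on manifolds.

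Section 2 contains the definitions and the basic inequality. Section 3 proves the main theorem and two supplements. Section 4 treats finite termination. Section 5 gives two examples, one on the sharpness of the rate and one on the case $x_0\in S$.

## 2. Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive sectional curvature. We use the following standard facts [13]. Closed bounded subsets of $M$ are compact. The map $(y,x)\mapsto\exp_y^{-1}x$ is well defined and smooth, and $\|\exp_y^{-1}x\|=d(x,y)$. At any $y\ne x$, the function $d(\cdot,x)$ is differentiable with gradient $-\exp_y^{-1}x/d(x,y)$. Finally, the comparison theorem for triangles [13, p. 223, Proposition 4.5] states that
$$
\|\exp_y^{-1}x-\exp_y^{-1}z\|\le d(x,z)\qquad\text{for all }x,y,z\in M. \tag{2.1}
$$

**Definition 2.1.** A multivalued vector field $A$, with $A(x)\subseteq T_xM$, is *monotone* if
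$$
\langle w,\exp_y^{-1}p\rangle\le\langle v,-\exp_p^{-1}y\rangle \tag{2.2}
$$
whenever $w\in A(y)$ and $v\in A(p)$. It is *maximal monotone* if, in addition, $w\in T_yM$ belongs to $A(y)$ as soon as (2.2) holds for all $p\in M$ and $v\in A(p)$.

From now on $A$ is maximal monotone and $S:=A^{-1}(0)$ is nonempty. Taking $v=0$ in (2.2) gives
$$
\langle w,\exp_y^{-1}z\rangle\le0\qquad\text{for all }w\in A(y),\ z\in S. \tag{2.3}
$$

**Lemma 2.2.** *The graph of $A$ is closed in $TM$. In particular, $S$ and the sets $A(y)$ are closed, and if $w_k\in A(y_k)$, $y_k\to y$, and $\|w_k\|\to0$, then $y\in S$.*

*Proof.* For fixed $p$ and $v\in A(p)$, inequality (2.2) defines a closed set of pairs $(y,w)$. By Definition 2.1, the graph is the intersection of these sets. ∎

For a sequence $\{x_n\}$ generated by either algorithm, write
$$
s_n:=d(x_n,x_{n+1}),\qquad D_n:=d(x_n,S),\qquad \delta_n:=\varepsilon_n/s_n ,
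$$
where $0/0=0$ and $t/0=+\infty$ for $t>0$. Thus $\varepsilon_n=\delta_ns_n$ whenever $\delta_n$ is finite.

**Lemma 2.3.** *Let $\{x_n\}$ be generated by Algorithm IP₁ or IP₂. For each $n$ there are $y_n\in M$ and $w_n\in A(y_n)$ such that, with $r_n:=\|w_n\|/\lambda_n$,*
$$
d(x_{n+1},y_n)\le\varepsilon_n,\qquad |r_n-s_n|\le\varepsilon_n, \tag{2.4}
$$
*and*
$$
\sqrt{d^2(x_{n+1},z)+r_n^2}\;\le\;d(x_n,z)+\varepsilon_n\qquad\text{for all }z\in S. \tag{2.5}
$$
*For Algorithm IP₂ one can take $y_n=x_{n+1}$.*

*Proof.* Either algorithm provides $y_n$ and $w_n\in A(y_n)$ for which the numbers
$$
e_1:=d(x_{n+1},y_n),\qquad e_2:=\|w_n/\lambda_n-\exp_{y_n}^{-1}x_n\|
$$
satisfy $e_1+e_2\le\varepsilon_n$. Indeed, $e_2=0$ for IP₁. For IP₂ take $y_n=x_{n+1}$, so that $e_1=0$; the distance in its definition is attained because $A(y_n)$ is closed. Both $s_n$ and $r_n$ can be compared with $d(y_n,x_n)$, from which they differ by at most $e_1$ and $e_2$, respectively. This gives (2.4).

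For $z\in S$, we use (2.3), then the triangle inequality and (2.1), to get
$$
\sqrt{d^2(y_n,z)+r_n^2}\;\le\;\|w_n/\lambda_n-\exp_{y_n}^{-1}z\|\;\le\;d(x_n,z)+e_2 .
$$
Replacing $y_n$ by $x_{n+1}$ changes the left-hand side by at most $e_1$, since $t\mapsto\sqrt{t^2+r_n^2}$ is 1-Lipschitz. This gives (2.5). ∎

We keep the notation $y_n,w_n,r_n$ below. Note two immediate consequences. By (2.5),
$$
\sum_n\varepsilon_n<\infty\quad\Longrightarrow\quad\{x_n\}\text{ is bounded}. \tag{2.6}
$$
By (2.4), $r_n\ge(1-\delta_n)s_n$ when $\delta_n$ is finite, so
$$
\delta_n\le\tfrac12\quad\Longrightarrow\quad s_n\le2r_n\ \text{ and }\ \varepsilon_n\le2\delta_nr_n. \tag{2.7}
$$

## 3. Metric subregularity and the rate of convergence

We use the notions of [17, Definition 3.1 and Remark 3.1].

**Definition 3.1.** The field $A$ is *metrically subregular on* $U\subseteq M$ if there is $\kappa\ge0$ such that
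$$
d(y,S)\le\kappa\|w\|\qquad\text{for all }y\in U,\ w\in A(y).
$$
It is *globally metrically subregular* if this holds with $U=M$. It is *metrically subregular* if this holds on some neighborhood of each point of $S$. In either case the modulus
$$
\operatorname{sreg}_{\bar x}A:=\lim_{\rho\downarrow0}\ \sup\left\{\frac{d(y,S)}{\|w\|}:\ y\notin S,\ d(y,\bar x)<\rho,\ w\in A(y)\right\}
$$
is finite at every $\bar x\in S$. Here $\sup\emptyset=0$.

**Theorem 3.2.** *Let $\{x_n\}$ be generated by Algorithm IP₁ or IP₂, with $\delta_n\to0$ and $\Lambda:=\limsup_n\lambda_n<\infty$. Suppose that*

(a) *$A$ is globally metrically subregular, or*

(b) *$A$ is metrically subregular, and $\sum_n\varepsilon_n<\infty$ or, more generally, $\{x_n\}$ is bounded.*

*Then $\{x_n\}$ converges to a point $\bar x\in S$. With $\sigma:=\operatorname{sreg}_{\bar x}A$, there are $q\in[\frac12,1)$ and a bounded sequence $\{a_n\}\subset(0,\infty)$ such that*
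$$
d(x_n,\bar x)\le a_nq^n\quad\text{for all }n\ge0,\qquad\limsup_{n\to\infty}\frac{a_{n+1}}{a_n}\le2\sigma\Lambda. \tag{3.1}
$$
*If $\lambda_n\to0$ or $\sigma=0$, the convergence is superlinear: $d(x_{n+1},\bar x)=o(d(x_n,\bar x))$.*

*Proof.* Put $\kappa_n:=d(y_n,S)/\|w_n\|$. This is finite, because $w_n=0$ implies $y_n\in S$, and then $\kappa_n=0$.

*Step 1: $\{\kappa_n\}$ is bounded.* In case (a) this holds by definition. In case (b), $\{x_n\}$ is bounded by (2.6). Hence $\varepsilon_n=\delta_ns_n\to0$, and $\{y_n\}$ is bounded by (2.4). Suppose that $\kappa_n\to\infty$ along a subsequence. We may assume that $y_n\to\bar y$ along it. Then $\|w_n\|=d(y_n,S)/\kappa_n\to0$, so $\bar y\in S$ by Lemma 2.2. Subregularity near $\bar y$ now bounds $\kappa_n$ along the subsequence, a contradiction.

*Step 2: contraction.* Let $n$ be so large that $\delta_n\le\frac14$, and put $R_n:=\sqrt{D_{n+1}^2+r_n^2}$. Taking the infimum over $z$ in (2.5) and using (2.7), we get $R_n\le D_n+2\delta_nR_n$. Hence
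$$
R_n\le\frac{D_n}{1-2\delta_n}\qquad\text{and}\qquad s_n\le2R_n\le4D_n. \tag{3.2}
$$
On the other hand, (2.4) and (2.7) give
$$
D_{n+1}\le d(y_n,S)+\varepsilon_n\le c_nr_n,\qquad\text{where }c_n:=\kappa_n\lambda_n+2\delta_n+2^{-n}.
$$
(The term $2^{-n}$ only keeps $c_n$ positive.) Thus $(1+c_n^2)D_{n+1}^2\le c_n^2R_n^2$, and (3.2) yields
$$
D_{n+1}\le\theta_nD_n,\qquad\text{where }\theta_n:=\frac{c_n}{(1-2\delta_n)\sqrt{1+c_n^2}}. \tag{3.3}
$$

*Step 3: summation.* By Step 1, $\limsup c_n<\infty$, so $\limsup\theta_n<1$. Choose $q\in[\frac12,1)$ and $N$ such that $\delta_n\le\frac14$ and $\theta_n\le q$ for all $n\ge N$. With $C:=4/(1-q)$, (3.2) and (3.3) give $\sum_{k\ge n}s_k\le CD_n$ for $n\ge N$. Therefore $\{x_n\}$ converges. Its limit $\bar x$ lies in $S$, since $D_n\to0$ and $S$ is closed. Moreover,
$$
D_n\le d(x_n,\bar x)\le\sum_{k\ge n}s_k\le CD_n\qquad\text{for }n\ge N. \tag{3.4}
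$$
Since $\varepsilon_n=\delta_ns_n\to0$, we also have $y_n\to\bar x$. Hence $\limsup\kappa_n\le\sigma$, and
$$
\limsup_{n\to\infty}\theta_n\le\frac{\sigma\Lambda}{\sqrt{1+\sigma^2\Lambda^2}}. \tag{3.5}
$$

Set $a_n:=K\prod_{N\le k<n}(\theta_k/q)\in(0,K]$, an empty product being $1$. By (3.3) and (3.4), $d(x_n,\bar x)\le a_nq^n$ for $n\ge N$ once $K\ge CD_Nq^{-N}$. Enlarging $K$ covers the indices $n<N$. For $n\ge N$ we have $a_{n+1}/a_n\le2\theta_n$, so (3.5) completes the proof of (3.1). Finally, (3.3) and (3.4) give $d(x_{n+1},\bar x)\le C\theta_n\,d(x_n,\bar x)$ for $n\ge N$, and $\theta_n\to0$ when $\sigma\Lambda=0$. ∎

*Remark 3.1.* In [17, Theorem 3.4] the constant $2$ in (3.1) is $2\sqrt2$, and the bound is written as $a_nq^n\,d(x_0,S)$ for $n\ge1$. If $x_0\notin S$, that form follows from (3.1) on dividing $a_n$ by $d(x_0,S)$. If $x_0\in S$, that form can be false, as Example 5.2 shows, whereas (3.1) still holds.

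The rest of this section is not needed for Theorem 3.2. The first supplement contains [17, Corollary 3.5], where $\sum\delta_n<\infty$ is required for IP₁. The product estimate in its proof also appears, for IP₂ and subdifferentials, in [8, Lemma 10].

**Corollary 3.3.** *Let $\{x_n\}$ be generated by Algorithm IP₁ or IP₂, with $\sum_n\delta_n^2<\infty$ and $\sup_n\lambda_n<\infty$. If $A$ is metrically subregular, the conclusions of Theorem 3.2 hold.*

*Proof.* Fix $z\in S$. When $\delta_n\le\frac14$, the Cauchy–Schwarz inequality, (2.5), and (2.7) give
$$
\sqrt{1-4\delta_n^2}\;d(x_{n+1},z)+2\delta_nr_n\le\sqrt{d^2(x_{n+1},z)+r_n^2}\le d(x_n,z)+2\delta_nr_n .
$$
So $d(x_{n+1},z)\le(1-4\delta_n^2)^{-1/2}d(x_n,z)$ for all large $n$. The product of these factors converges, so $\{x_n\}$ is bounded and case (b) applies. ∎

The second supplement transfers the rate (3.5) from the distances $D_n$ to the iterates. The idea that the iterates approach $S$ along normal directions is due to Rockafellar [12] in Euclidean space; see also [1].

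**Proposition 3.4.** *Under the hypotheses of Theorem 3.2, suppose that $\{x_n\}$ is not eventually constant. Then $D_n/d(x_n,\bar x)\to1$, and*
$$
\limsup_{n\to\infty}\frac{d(x_{n+1},\bar x)}{d(x_n,\bar x)}\le\frac{\sigma\Lambda}{\sqrt{1+\sigma^2\Lambda^2}}. \tag{3.6}
$$

*Proof.* By (3.4), $t_n:=d(x_n,\bar x)$ is positive for $n\ge N$, and
$$
\sum_{k\ge n}\varepsilon_k\le Ct_n\sup_{k\ge n}\delta_k=o(t_n).
$$
Iterating (2.5) therefore gives $d(\bar x,z)\le d(x_n,z)+o(t_n)$ for each $z\in S$.

Write $x_n=\exp_{\bar x}(t_nv_n)$ with $\|v_n\|=1$, and consider any subsequence along which $v_n\to v$. For $z\in S\setminus\{\bar x\}$, differentiability of $d(\cdot,z)$ at $\bar x$ gives
$$
d(x_n,z)=d(\bar x,z)-t_n\frac{\langle v_n,\exp_{\bar x}^{-1}z\rangle}{d(\bar x,z)}+o(t_n).
$$
It follows that $\langle v,\exp_{\bar x}^{-1}z\rangle\le0$ for every $z\in S$. Then, by (2.1),
$$
d(x_n,z)\ge\langle t_nv_n-\exp_{\bar x}^{-1}z,\,v\rangle\ge t_n\langle v_n,v\rangle\qquad\text{for every }z\in S .
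$$
Thus $\langle v_n,v\rangle\le D_n/t_n\le1$, and $D_n/t_n\to1$ along the subsequence. By compactness of the unit sphere, the same holds for the whole sequence. Now (3.6) follows from (3.3) and (3.5). ∎

## 4. Finite termination

For $z\in S$, let $T_zS$ be the set of initial velocities of smooth curves that start at $z$ and stay in $S$.

**Definition 4.1** ([17, Definition 4.1])**.** The *weak sharp minima-like condition* holds at $z\in S$ with modulus $\alpha>0$ if
$$
\{u\in T_zM:\|u\|\le\alpha\}\subseteq A(z)+T_zS. \tag{4.1}
$$
It holds *globally* if one modulus serves for all $z\in S$. It holds *locally* if each point of $S$ has a neighborhood $U$ such that one modulus serves for all $z\in S\cap U$.

The next estimate is essentially [17, Lemma 4.2]. We include its proof, which does not need $S$ to be convex.

**Lemma 4.2.** *Let $y\notin S$, let $z$ be a point of $S$ nearest to $y$, and suppose that (4.1) holds at $z$. Then $A(z)\ne\{0\}$, and $\|w\|\ge\alpha$ for every $w\in A(y)$.*

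*Proof.* Let $e:=\exp_z^{-1}y/d(y,z)$, and write $\alpha e=v+\tau$ with $v\in A(z)$ and $\tau\in T_zS$. Since $z$ minimizes $d(\cdot,y)$ on $S$, we have $\langle\tau,e\rangle\le0$. Hence $\langle v,e\rangle\ge\alpha$, and in particular $v\ne0$. For $w\in A(y)$, monotonicity gives
$$
\alpha\,d(y,z)\le\langle v,\exp_z^{-1}y\rangle\le\langle w,-\exp_y^{-1}z\rangle\le\|w\|\,d(y,z).\qquad∎
$$

The following theorem contains [17, Theorems 4.4 and 4.6].

**Theorem 4.3.** *Let $\{x_n\}$ be generated by Algorithm IP₂, or by Algorithm IP₁ with $A$ single-valued on $S$. Assume that $\limsup_n\delta_n<1$ and $\liminf_n\lambda_ns_n=0$. Suppose that the weak sharp minima-like condition holds*

(a) *globally, or*

(b) *locally, and $\sum_n\varepsilon_n<\infty$ or, more generally, $\{x_n\}$ is bounded.*

*Then $x_{n+1}=x_n\in S$ for all large $n$.*

*Proof.* If $x_n\in S$ and $\delta_n<1$, then (2.5) with $z=x_n$ gives $s_n\le\delta_ns_n$, so $x_{n+1}=x_n$. It therefore suffices to show that $x_n\in S$ for infinitely many $n$.

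If $A$ is single-valued on $S$, then $A(z)=\{0\}$ for every $z\in S$. Lemma 4.2 then forces $S=M$, and there is nothing more to prove.

For IP₂ we have $y_n=x_{n+1}$, and $\|w_n\|\le2\lambda_ns_n$ for large $n$ by (2.4). So $\|w_n\|\to0$ along a subsequence. In case (a), Lemma 4.2 gives $y_n\in S$ as soon as $\|w_n\|<\alpha$. In case (b), (2.6) and Lemma 2.2 provide a further subsequence along which $y_n\to\bar y\in S$. The points of $S$ nearest to $y_n$ then also tend to $\bar y$. Hence Lemma 4.2 applies with the modulus valid near $\bar y$, and $y_n\in S$ for all large $n$ in this subsequence. ∎

*Remark 4.1.* The proof shows that the single-valuedness assumed for IP₁ in [17, Theorem 4.4] is compatible with the other hypotheses only when $S=M$.

## 5. Examples

The first example is the classical rotation. It shows that (3.6) cannot be improved.

*Example 5.1.* Let $M=\mathbb R^2$ and $A(x)=\sigma^{-1}Jx$, where $\sigma>0$ and $J$ is the rotation through a right angle. Then $S=\{0\}$ and $\operatorname{sreg}_0A=\sigma$. With $x_0\neq0$, $\lambda_n=\Lambda>0$, and $\varepsilon_n=0$, both algorithms read $x_n=(I+(\sigma\Lambda)^{-1}J)x_{n+1}$. Hence
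$$
\|x_{n+1}\|=\frac{\sigma\Lambda}{\sqrt{1+\sigma^2\Lambda^2}}\,\|x_n\|\qquad\text{for all }n .
$$

The second example explains why the factor $d(x_0,S)$ is left out of (3.1).

*Example 5.2.* Let $M=\mathbb R$, $A(x)=x$, and $\lambda_n=1$. Take $x_0=0$ and $\varepsilon_0=2$, and for $n\ge1$ take $x_n=2^{1-n}$ and $\varepsilon_n=4^{-n}$. The first step is admissible for both algorithms, and all later steps are exact. The field is globally metrically subregular, the errors are summable, and $\delta_n=2^{-n}$ for $n\ge1$. Yet $d(x_0,S)=0$, while $x_n\ne0=\bar x$ for every $n\ge1$. So no bound of the form $d(x_n,\bar x)\le a_nq^n\,d(x_0,S)$ can hold.
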